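\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{example}{Example}
\newtheorem*{problem}{Problem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\om}{\boldsymbol{\omega}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}

\title{Optimal Worst-Case Precision of Compositional Bisimilar Abstractions of Stochastic Interconnected Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
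We determine the best precision that can be guaranteed when a discrete-time stochastic network is replaced by a composition of abstractions of its noise-free subsystems. The drifts are nonlinear with subadditive incremental gains, the diffusion terms are bounded, and the noises are independent with a finite $q$-th moment. Under a small-gain condition at a single point, we prove approximate bisimilarity in the $q$-th moment, with a precision given by a monotone random recursion. For every graph, gains and laws of the noise magnitudes, some network attains this precision, and the condition cannot be weakened when every subsystem is noisy. For homogeneous gains and $q=1$, the worst case over noise laws is an explicit sum of impulse responses. For max-norm contractions on an arbitrary undirected graph, volume growth determines the worst-case noise term for every $q$, up to a logarithmic factor. These results correct and sharpen the main theorem of Saharsh, Belamfedel Alaoui, Swikir, Jagtap and Saoud. Its topology-independent precision fails on trees of in-degree five. For additive gains, Euclidean norms and centered noise of finite variance, the noise term improves from order $1/(1-L)$ to order $1/\sqrt{1-L}$, where $L<1$ bounds the row sums of the gain matrix.
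\end{abstract}

\noindent\textbf{Keywords:} Stochastic systems, Compositional abstraction, Approximate bisimulation, Small-gain conditions

\section{Introduction}

Symbolic control replaces a continuous system by a model on which controllers can be computed automatically. When the two are approximately bisimilar, behaviors transfer in both directions with a known error \cite{GP,Tab}. Incrementally stable stochastic systems admit noise-free models of this kind, with the error measured by a moment \cite{Z14,ZTA}.

Such models are usually too large to build for a whole network, so one builds them for the subsystems and composes them. For deterministic networks this has been done with small-gain conditions \cite{PPD,SZ} and with approximate composition \cite{SJZG,IFAC}. For stochastic networks, Mallik et al.\ \cite{Mal} obtain a second-moment disturbance bisimulation from Lyapunov functions, and Lavaei et al.\ \cite{LSZ} compose finite Markov decision processes through simulation functions.

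The closest work is that of Saharsh et al.\ \cite{S}. Its main result (Theorems 5--8 and Corollaries 1--2) states that a stochastic network is (alternatingly) bisimilar to the approximate composition of noise-free local abstractions, with precision $2\varepsilon+\vartheta_0$. Here $\varepsilon$ is the local precision, and the noise term $\vartheta_0$ does not depend on the graph. The hypotheses include bounded noise, drifts that are affine in the local state, an inequality on the diffusion term, and a gain inequality that forces linear internal gains below $1/3$.

We remove these four restrictions and find the optimal conclusion. Throughout, the gains are subadditive (which is no loss on convex state sets), the diffusion terms are bounded, the noises are independent with a finite $q$-th moment, and all inputs are admissible. Our contributions are the following.
\begin{itemize}
\item We prove bisimilarity whenever the gain operator $\Gamma$ satisfies $\Gamma(\zeta)<\zeta$ for one positive vector $\zeta$ (Theorem \ref{main}). The precision is the smallest one valid for all networks with the given data, and the condition is necessary for a finite guarantee when all subsystems are noisy (Theorem \ref{opt}). Alternating bisimilarity holds with one more term, which accounts for external input mismatch (Theorem \ref{alt}).
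\item For homogeneous gains and $q=1$, we compute the worst-case noise term exactly (Theorem \ref{impulse}). No noise-free model, compositional or not, can guarantee less (Theorem \ref{opt}).
\item We show that the graph matters. For the gains of \cite{S}, with internal gain $\gamma<1$ and in-degree at most $d$, the noise term is linear in the noise moment, uniformly in the network size, if $\gamma^qd<1$. If $\gamma^qd>1$ and the noise is bounded, it is only H\"older, and we find the exponent (Theorem \ref{degree}). In particular, Theorem 7 and Corollary 1 of \cite{S} are false as stated (Example \ref{counter}). For max-norm contractions on any undirected graph, we determine the worst-case noise term up to a logarithmic factor (Theorem \ref{volume}).
\item For additive gains with row sums at most $L<1$, Euclidean norms, centered noise and $q\ge2$, we bound the noise term by a multiple of $(1-L^2)^{-1/2}$ on every graph (Theorem \ref{centered}).
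\end{itemize}

The results of \cite{Mal,LSZ,S} give sufficient conditions and upper bounds, whereas ours come with lower bounds. Size-independent estimates such as \cite{XRM} are expressed through the supremum of the disturbance rather than a moment. The factor $(1-L^2)^{-1/2}$ is known for a single system contracting in the Euclidean norm \cite{LJC}, where the bound grows with the total dimension. Theorem \ref{centered} is a componentwise version. Gain operators and comparison systems are standard in small-gain theory \cite{DRW}. On trees, our recursion is a variant of the discounted branching random walk, whose finiteness threshold is due to Athreya \cite{Ath}; see also \cite{AHS}. On lattices it is a last-passage percolation, whose growth is studied in \cite{CGGK,Mar,HM} and was recently determined up to constants in \cite{BSV}. Theorem \ref{volume} carries Martin's reduction to Bernoulli weights \cite{Mar} to graphs with no regularity of growth.

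\section{Preliminaries and Problem statement}

\textbf{Notations:} We write $\R_+=[0,\infty)$, $\ln_+=\max\{\ln,0\}$, $e_j$ for the $j$-th unit vector and $\one$ for the vector of ones. Inequalities between vectors, strict or not, hold in every component. A maximum over the empty set is $0$. We fix a real $q\ge1$ and put $\|\y\|_q=(\E\|\y\|^q)^{1/q}$ for a random vector $\y$. Constants $C_q$ depend only on $q$. A \emph{gain} is a continuous, nondecreasing map $\phi:\R_+^n\to\R_+$ with $\phi(0)=0$ and $\phi(s+s')\le\phi(s)+\phi(s')$. Every gain satisfies
\begin{equation}\label{lip}
|\phi(s)-\phi(s')|\le\phi(|s-s'|),
\end{equation}
with the absolute value taken componentwise. A gain is \emph{homogeneous} if $\phi(ts)=t\phi(s)$ for $t\ge0$.

\subsection{Interconnected discrete-time stochastic control systems}

Consider a directed graph on $I=\{1,\dots,N\}$, possibly with loops, and let $\Nb(i)$ be the set of vertices with an edge to $i$. Let $V_i(n)$ be the number of vertices from which a walk of exactly $n$ edges leads to $i$, and let $\dist(j,i)$ be the length of a shortest walk from $j$ to $i$.

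Subsystem $i$ has a Borel state set $X_i\subseteq\R^{n_i}$ with an arbitrary norm, initial states $X_i^0$, and external inputs $U_i^{ext}$ in a pseudometric space. The network evolves by
\begin{equation}\label{sys}
\x_i(k+1)=f_i\big(\x_i(k),u_i(k),\x_{\Nb(i)}(k)\big)+g_i(\x_i(k))\ww_i(k),\qquad i\in I,
\end{equation}
with deterministic initial states and inputs. The maps $f_i$ and $g_i$ are Borel, $g_i$ is bounded, and both $f_i$ and the right-hand side of \eqref{sys} take values in $X_i$. The noises $\ww_i(k)$ are mutually independent, have a finite $q$-th moment, and have laws that do not depend on $k$. The \emph{noise magnitudes} are
\[
\om_i(k)=\sup_{x\in X_i}\|g_i(x)\ww_i(k)\|,
\]
and $\sigma_i$ denotes an upper bound for $\|\om_i(k)\|_q$. We write $\bar x(k)$ for the solution of \eqref{sys} without the noise term, with the same initial state and inputs.

\subsection{Incremental gains}

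\begin{assum}\label{gains}
For each $i$ there is a gain $\Gamma_i$ such that, for all $x,x'\in X_i$, $u\in U_i^{ext}$ and $v,v'\in\prod_{j\in\Nb(i)}X_j$,
\[
\|f_i(x,u,v)-f_i(x',u,v')\|\le\Gamma_i\big(\|x-x'\|,(\|v_j-v_j'\|)_{j\in\Nb(i)}\big).
\]
\end{assum}

The gain operator $\Gamma:\R_+^N\to\R_+^N$ is $\Gamma(s)_i=\Gamma_i(s_i,s_{\Nb(i)})$, and $\Gamma^t$ is its $t$-th iterate. Our small-gain condition is
\begin{equation}\label{SG}
\Gamma(\zeta)<\zeta\quad\text{for some }\zeta\in(0,\infty)^N.
\end{equation}

\begin{rem}\label{iss}
Suppose that the noise-free subsystem is incrementally input-to-state stable ($\delta$-ISS) with functions $\beta_i,\gamma_i^{int},\gamma_i^{ext}$, as in \cite{S}. One step of that property is the inequality of Assumption \ref{gains} with the bound $\beta_i(s_0,1)+\gamma_i^{int}(\max_js_j)$. This bound need not be subadditive. If the state sets are convex, let $\Gamma_i(s_0,s)$ be the supremum of the left-hand side over all $u$, $\|x-x'\|\le s_0$ and $\|v_j-v_j'\|\le s_j$. This function is no larger and is nondecreasing. Inserting an intermediate point on each segment shows that it is subadditive. It is continuous at $0$, hence everywhere by \eqref{lip}. So Assumption \ref{gains} holds.
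\end{rem}

Two homogeneous cases are of special interest. The estimates in the appendix of \cite{S} correspond to
\begin{equation}\label{maxgain}
\Gamma(s)_i=as_i+b\max_{j\in\Nb(i)}s_j,\qquad a\ge0,\quad b>0,\quad a+b<1,
\end{equation}
with internal gain $\gamma=b/(1-a)$. The gains are \emph{additive} if $\Gamma(s)=As$ for a nonnegative matrix $A$. Affine networks, for instance, have natural additive gains.

\subsection{Approximate (alternating) bisimulation relations}

A transition system $S=(X,X^0,U,\Delta,H)$ has states, initial states, inputs, successor sets $\Delta(x,u)$ and an output map. We assume that all successor sets are nonempty.

\begin{definition}\label{def}
Let $S_1,S_2$ have a common output distance $\mathbf d$ and input distance $\mathbf d_U$. A relation $\mathcal R\subseteq X_1\times X_2$ is an \emph{$(\epsilon,\mu)$-simulation} of $S_1$ by $S_2$ if:
\begin{itemize}
\item[(i)] every initial state of $S_1$ is related to an initial state of $S_2$;
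\item[(ii)] $\mathbf d(H_1(x_1),H_2(x_2))\le\epsilon$ for all $(x_1,x_2)\in\mathcal R$;
\item[(iii)] for all $(x_1,x_2)\in\mathcal R$, $u_1$ and $x_1'\in\Delta_1(x_1,u_1)$, there are $u_2$ with $\mathbf d_U(u_1,u_2)\le\mu$ and $x_2'\in\Delta_2(x_2,u_2)$ with $(x_1',x_2')\in\mathcal R$.
\end{itemize}
For an \emph{alternating} simulation, the quantifiers in (iii) are ordered $\forall u_2\,\exists u_1\,\forall x_1'\,\exists x_2'$. The relation is an (alternating) \emph{bisimulation} if $\mathcal R$ and $\mathcal R^{-1}$ are both (alternating) simulations. We call $\epsilon$ its \emph{precision}.
\end{definition}

Following \cite{Z14,S}, we regard \eqref{sys} as a system $M^c$ whose states are random variables. A state is a pair $(k,\x)$, where $\x$ is a function of the noise before time $k$. The initial states are $(0,x^0)$ with $x^0\in\prod_iX_i^0$. Each input gives one successor, by \eqref{sys}. The output is $\x$, and its distance to a point $y$ is
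\[
\mathbf d(\x,y)=\max_{i\in I}\|\x_i-y_i\|_q.
\]
Definition \ref{def} is then the moment relation of \cite[Special Cases 1 and 3]{S} with $\varrho=0$. Products of input sets carry the maximum distance.

\subsection{Local abstractions and their approximate composition}

Let $S_i$ be the noise-free subsystem, with inputs $(u,v)\in U_i^{ext}\times U_i^{int}$, successor $f_i(x,u,v)$ and identity output. Here $U_i^{int}\subseteq\prod_{j\in\Nb(i)}X_j$, and the state set is any $\bar X_i$ with $X_i^0\subseteq\bar X_i\subseteq X_i$ that is invariant under these inputs. In particular, $\bar X_i$ may be compact even if the noise is unbounded. Let $\hat S_i=(\hat X_i,\hat X_i^0,\hat U_i^{ext}\times\hat U_i^{int},\hat\Delta_i,\hat H_i)$ be an abstraction of $S_i$, finite or not.

Given tolerances $\kappa_i$, the approximate composition $\hat S$ of \cite{SJZG} has product states, initial states, external inputs and outputs. It has $\hat x'\in\hat\Delta(\hat x,\hat u)$ if, for each $i$, there is $\hat v_i\in\hat U_i^{int}$ with
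\[
\hat x_i'\in\hat\Delta_i(\hat x_i,\hat u_i,\hat v_i),\qquad\|\hat v_{ij}-\hat H_j(\hat x_j)\|\le\kappa_i\quad(j\in\Nb(i)).
\]

\begin{assum}\label{local}
For each $i$ there is an $(\varepsilon_i,\mu_i)$-bisimulation $\mathcal R_i$ between $S_i$ and $\hat S_i$. Moreover $\kappa_i\ge\mu_i$, and for every $\hat x$ there is $v_i\in U_i^{int}$ with $\|v_{ij}-\hat H_j(\hat x_j)\|\le\kappa_i-\mu_i$ for $j\in\Nb(i)$.
\end{assum}

Each such $v_i$ is within $\mu_i$ of an abstract internal input, so $\hat S$ has nonempty successor sets.

\subsection{Problem formulation}

Let $\varepsilon=\max_i\varepsilon_i$. When the noise-free network is composed exactly, \cite{S} takes $\kappa_i=\mu_i+\varepsilon$. The last part of Assumption \ref{local} then holds once unrelated abstract states are discarded. For $q=1$ and equal local noise terms, the inequalities required in \cite{S} are
\begin{align}
\beta_i(\varepsilon,1)+\gamma_i^{int}(3\varepsilon+2\mu_i)&\le\varepsilon,\label{old1}\\
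\mathcal B+\gamma_i^{int}(\vartheta_0)&\le\vartheta_0,\label{old2}
\end{align}
where $\mathcal B$ is the bound of \cite[Lemma 1]{S} for an isolated subsystem. The stated precision is $2\varepsilon+\vartheta_0$.

\begin{problem}
Given the graph, the gains, the laws or moments of the noise magnitudes, and the numbers $\varepsilon_i,\mu_i,\kappa_i$, find the least precision with which $M^c$ and $\hat S$ are guaranteed to be bisimilar.
\end{problem}

\section{On the deviation of the noisy network from the noise-free one}

In this section Assumption \ref{gains} is in force. We study the recursion
\begin{equation}\label{rec}
\z(0)=0,\qquad\z(k+1)=\Gamma(\z(k))+\om(k).
\end{equation}
Put $\vartheta_i=\sup_k\|\z_i(k)\|_q$. Let $\vartheta_i^*$ be the supremum of $\vartheta_i$ over all laws of the noise magnitudes with $\|\om_j(k)\|_q\le\sigma_j$.

\begin{lem}\label{compare}
Almost surely, $\|\x_i(k)-\bar x_i(k)\|\le\z_i(k)$ for all $i$ and $k$.
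\end{lem}
\begin{proof}
Both sides vanish at $k=0$. The induction step is the triangle inequality, followed by Assumption \ref{gains} and the monotonicity of $\Gamma$.
\end{proof}

\begin{thm}\label{finite}
If \eqref{SG} holds, every $\vartheta_i$ is finite. The converse holds if $\E\om_i(0)>0$ for all $i$.
\end{thm}
\begin{proof}
Choose $L<1$ with $\Gamma(\zeta)\le L\zeta$, and let $\mathbf t(k)=\max_i\z_i(k)/\zeta_i$. Subadditivity gives
$\Gamma(\z(k))\le\Gamma(\lceil\mathbf t(k)\rceil\zeta)\le L(\mathbf t(k)+1)\zeta$. Hence
\[
\|\mathbf t(k+1)\|_q\le L\|\mathbf t(k)\|_q+L+\sum_i\sigma_i/\zeta_i,
\]
so $\|\mathbf t(k)\|_q$ is bounded.

For the converse, Fekete's lemma shows that $\Gamma_\infty(s)=\lim_{t\to\infty}\Gamma(ts)/t$ exists and is at most $\Gamma(s)$. Its components are nondecreasing, subadditive and homogeneous, hence convex and Lipschitz. Let $y(0)=0$ and $y(k+1)=\Gamma_\infty(y(k))+\E\om(0)$. This sequence is nondecreasing, and Jensen's inequality gives $y(k)\le\E\z(k)$ by induction. If all $\vartheta_i$ are finite, it converges to a vector $y=\Gamma_\infty(y)+\E\om(0)>\Gamma_\infty(y)$. Then $\zeta=ty$ satisfies \eqref{SG} for large $t$.
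\end{proof}

For homogeneous gains, define the impulse response $G_{ij}(t)=\Gamma^t(e_j)_i$.

\begin{thm}\label{impulse}
If the gains are homogeneous, then
\begin{equation}\label{sandwich}
\Big(\sum_{t\ge0}\sum_{j}\big(G_{ij}(t)\sigma_j\big)^q\Big)^{1/q}\le\vartheta_i^*\le\sum_{t\ge0}\Big(\sum_jG_{ij}(t)\sigma_j\Big)^{1/q}\big(\Gamma^t(\sigma_1,\dots,\sigma_N)_i\big)^{1-1/q}.
\end{equation}
In particular, $\vartheta_i^*=\sum_{t,j}G_{ij}(t)\sigma_j$ if $q=1$. The same equality holds for every $q$ if the gains are additive.
\end{thm}
\begin{proof}
Monotonicity and subadditivity give, by induction,
\begin{equation}\label{unroll}
\z(k)\le\sum_{t<k}\Gamma^t\big(\om(k-1-t)\big).
\end{equation}
Fix $t$. Let $\phi=\Gamma^t(\cdot)_i$, $\om=\om(0)$, $F=\phi(\sigma_1,\dots,\sigma_N)$ and $\y_j=\om_j/\sigma_j$, with $\y_j=0$ if $\sigma_j=0$. For $\lambda>0$, Young's inequality reads $\y_j\le\lambda^{q-1}\y_j^q/q+(1-1/q)/\lambda$. Therefore
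\[
\phi(\om)\le\frac{\lambda^{q-1}}q\sum_jG_{ij}(t)\sigma_j\y_j^q+\Big(1-\frac1q\Big)\frac F\lambda.
\]
Taking the infimum over $\lambda$ gives $\phi(\om)^q\le F^{q-1}\sum_jG_{ij}(t)\sigma_j\y_j^q$. Since $\E\y_j^q\le1$, Minkowski's inequality in \eqref{unroll} proves the upper bound.

For the lower bound, take $p\in(0,1)$ and the bounded laws
\begin{equation}\label{rare}
\om_j(k)=\sigma_jp^{-1/q}\mathbf b_j(k),\qquad\mathbf b_j(k)\text{ independent Bernoulli}(p).
\end{equation}
Consider the $Nk$ Bernoulli variables before time $k$. With probability $p(1-p)^{Nk-1}$, only $\mathbf b_j(k-1-t)$ is nonzero, and then $\z_i(k)=G_{ij}(t)\sigma_jp^{-1/q}$. These events are disjoint, so
\begin{equation}\label{rarebound}
\E\z_i(k)^q\ge(1-p)^{Nk}\sum_{t<k}\sum_j\big(G_{ij}(t)\sigma_j\big)^q.
\end{equation}
Let $p\to0$ and then $k\to\infty$. For additive gains, the upper bound in \eqref{sandwich} equals $\sum_{t,j}G_{ij}(t)\sigma_j$ and is attained by the constant magnitudes $\om_j(k)=\sigma_j$.
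\end{proof}

The next lemma turns lower bounds on the distance to the noise-free trajectory into lower bounds on the distance to any point.

\begin{lem}\label{point}
Suppose that $\y$ vanishes outside an event of probability at most $\pi<1$. For every deterministic $y$,
\[
\|\y\|_q\le\big(1+(\pi/(1-\pi))^{1/q}\big)\|\y-y\|_q.
\]
\end{lem}
\begin{proof}
Restricting to the event gives $\|\y\|_q\le\|\y-y\|_q+\pi^{1/q}\|y\|$. Restricting to its complement gives $(1-\pi)^{1/q}\|y\|\le\|\y-y\|_q$.
\end{proof}

We now turn to the gains used in \cite{S}.

\begin{thm}\label{degree}
Let $\Gamma$ be given by \eqref{maxgain} and let $\sigma_j=\sigma>0$ for all $j$.
\begin{itemize}
\item[(i)] If $q=1$ and every vertex has a loop, then
\[
\vartheta_i^*=\frac{\sigma}{1-a-b}\sum_{j\in I}\gamma^{\dist(j,i)}.
\]
\end{itemize}
In the remaining items, the in-degrees are at most $d\ge2$, $\theta=q\ln(1/\gamma)/\ln d$, and $C$ depends only on $a,b,d,q$.
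\begin{itemize}
\item[(ii)] If $\gamma^qd<1$, then $\vartheta_i^*\le\sigma/(1-a-bd^{1/q})$.
\item[(iii)] If $\gamma^qd>1$, that is $\theta<1$, and all noise magnitudes are at most $\bar\omega\ge\sigma$, then $\vartheta_i\le C\bar\omega^{1-\theta}\sigma^\theta$.
\item[(iv)] If $\gamma^qd>1$ and $\sigma/\bar\omega$ is small enough, there are a tree of in-degree at most $d$, magnitudes in $\{0,\bar\omega\}$ with $\|\om_j(k)\|_q=\sigma$, and a time $k$ at which the root $i$ satisfies
\[
\inf_{y\in\R}\|\z_i(k)-y\|_q\ge\frac{\bar\omega^{1-\theta}\sigma^\theta}{C\ln^2(\bar\omega/\sigma)}.
\]
\end{itemize}
\end{thm}
\begin{proof}
Let $P(s)_i=\max_{j\in\Nb(i)}s_j$. Since $P$ is monotone, subadditive and homogeneous, induction gives
\begin{equation}\label{binom}
\Gamma^t(s)\le\sum_{n=0}^th_n(t)P^n(s),\qquad h_n(t)=\binom tna^{t-n}b^n.
\end{equation}
The negative binomial series gives $\sum_{t\ge n}h_n(t)=\gamma^n/(1-a)$.

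(i) With loops, $P^n(e_j)_i$ is the indicator of $\dist(j,i)\le n$. Among the neighbors of a vertex, one closest to $j$ maximizes all these indicators at once. Thus $P$ acts linearly on their nonnegative combinations, and \eqref{binom} is an equality for $s=e_j$. It follows that $\sum_tG_{ij}(t)=\gamma^{\dist(j,i)}/((1-a)(1-\gamma))$. Apply Theorem \ref{impulse}.

(ii) and (iii) The variable $P^n(\om(k))_i$ is a maximum of $V_i(n)\le d^n$ magnitudes. Its $L^q$ norm is therefore at most $\sigma d^{n/q}$. By \eqref{unroll} and \eqref{binom},
\[
\vartheta_i\le\frac1{1-a}\sum_{n\ge0}\gamma^n\min\{\bar\omega,\sigma d^{n/q}\}.
\]
Taking $\bar\omega=\infty$ gives (ii). In case (iii), the terms grow geometrically up to $n_0=q\log_d(\bar\omega/\sigma)$ and decay geometrically afterwards. They are at most $\bar\omega\gamma^{n_0}=\bar\omega^{1-\theta}\sigma^\theta$.

(iv) Let each magnitude equal $\bar\omega$ with probability $p=(\sigma/\bar\omega)^q$. Let $n$ be the largest integer with $8(n+1)d^np\le1-a$. Take the complete $d$-ary tree of depth $n$, directed towards the root $i$. It has $N\le2d^n$ vertices.

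An impulse at a leaf $j$ travels along a single path, so $G_{ij}(t)=h_n(t)$. Now $(1-a)\gamma^{-n}h_n(t)$ is the probability that a sum of $n+1$ independent geometric variables of mean $1/(1-a)$ equals $t+1$. By Markov's inequality, this sum is at most $K=2(n+1)/(1-a)$ with probability at least $1/2$. Hence there is $k=t+1\le K$ with $h_n(t)\ge\gamma^n/(4(n+1))$.

With probability at least $1-e^{-d^np}\ge d^np/2$, some leaf has a nonzero magnitude at time $0$. In that case $\z_i(k)\ge\bar\omega h_n(t)$. Moreover, $\z_i(k)$ vanishes outside an event of probability at most $Nkp\le1/2$. Lemma \ref{point} gives
\[
\inf_y\|\z_i(k)-y\|_q\ge\frac{\bar\omega\gamma^n}{8(n+1)}\Big(\frac{d^np}2\Big)^{1/q}.
\]
The maximality of $n$ gives $d^np>(1-a)/(8d(n+2))$. Finally, $d^np\le1$ gives $n\le n_0$, so $\gamma^n\ge(\sigma/\bar\omega)^\theta$.
\end{proof}

\begin{example}[A counterexample to the precision stated in \cite{S}]\label{counter}
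Take $q=1$, $a=1/10$, $b=9/40$, $d=5$ and $\bar\omega=1$. Then $\gamma=1/4$ and $\theta=\ln4/\ln5<1$. On the tree of Theorem \ref{degree}(iv), consider
\[
\x_i(k+1)=a\x_i(k)+b\max_{j\in\Nb(i)}\x_j(k)+\ww_i(k),\qquad X_i=[0,2],\quad X_i^0=\{0\},
\]
where $\ww_i(k)$ is Bernoulli with mean $\sigma$. Here $\x=\z$.

We check the hypotheses of \cite{S} in its notation. The noise is bounded and the drift is affine in the local state. Each subsystem is $\delta$-ISS-$M_1$ with $\beta(s,k)=a^ks$, $\gamma^{int}(s)=s/4$ and $\psi=2\sigma/(1-a)$. Assumption 1 of \cite{S} holds with $\lambda=1/4$ and $\bar\alpha\equiv\sigma$, because $\sigma/(1-a)<3\psi/4$. With $\vartheta'=\sigma/3$, its Lemma 1 gives
\[
\mathcal B\le\vartheta'+\psi/4+\sigma/(1-a)=2\sigma.
\]
Thus \eqref{old2} holds with $\vartheta_0=3\sigma$. The local relation $\E|\x_i-\bar x_i|\le3\sigma$ is invariant under common inputs, since $3a+1\le3$. Finally, \eqref{old1} holds for $\hat S_i=S_i$, $\varepsilon_i=\sigma$ and $\mu_i=\sigma/10$.

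Theorem 7 and Corollary 1 of \cite{S} therefore assert the precisions $3\sigma$ and $5\sigma$. By Theorem \ref{degree}(iv), at some time the root is at distance at least $\sigma^\theta/(C\ln^2(1/\sigma))$ from every point. For small $\sigma$ this exceeds any fixed multiple of $\sigma$. The gap in the proof in \cite{S} is that the internal input error is a maximum over neighbors, whose expectation can exceed the largest expectation.
\end{example}

The degree alone can be pessimistic. For drifts that contract in the max norm, the next result treats each undirected graph individually.

\begin{thm}\label{volume}
Let the graph be undirected with a loop at every vertex. Let $\Gamma(s)_i=L\max_{j\in\Nb(i)}s_j$ with $1/2\le L<1$, and let $\sigma_j=\sigma>0$. Let $T$ be the power of two with $T\le1/(1-L)<2T$, and put
\[
V(n)=\max_iV_i(n),\qquad\Psi(n)=T\min\{n,T\}^{1/q-1}V(n)^{1/q}L^n,
\]
for $n$ in the set of scales $\mathcal S=\{1,2,4,\dots,T\}\cup\{2T,3T,4T,\dots\}$. Then
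\[
\frac\sigma{20}\max_{n\in\mathcal S}\Psi(n)\le\max_i\vartheta_i^*\le C_q\,\sigma\sum_{n\in\mathcal S}\Psi(n).
\]
The two bounds differ by a factor of at most $C_q\ln(2NT)$.
\end{thm}

The proof is in the Appendix. By monotonicity, the upper bound also covers \eqref{maxgain} with $a+b\le L$.

\begin{rem}
On a $D$-dimensional torus of side at least $T$, $\Psi(n)$ has order $Tn^{(D+1)/q-1}$ for $n\le T$, and the larger scales contribute $O(\Psi(T))$. For $q\ne D+1$ the two bounds agree up to constants depending on $D$ and $q$, and the worst-case noise term has order
\[
\sigma\,(1-L)^{-\max\{1,(D+1)/q\}}.
\]
These are the exponents known in last-passage percolation \cite{Mar,HM,BSV}. Already on a ring, the order for $q=1$ is $\sigma/(1-L)^2$.
\end{rem}

With additive gains the graph causes no such loss, and centering of the noise can be exploited. We use the following inequality \cite{RX}, \cite[Proposition 4.3]{HNTW}: for $q\ge2$ and random vectors in a Euclidean space with $\E[\y'\mid\y]=0$,
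\begin{equation}\label{smooth}
\|\y+\y'\|_q^2\le\|\y\|_q^2+(q-1)\|\y'\|_q^2.
\end{equation}

\begin{thm}\label{centered}
Suppose that $\Gamma(s)=As$, the norms are Euclidean, the noises have mean zero, and $q\ge2$. Let $\tau$ be the limit of the nondecreasing sequence
\[
\tau(0)=0,\qquad\tau_i(k+1)^2=(A\tau(k))_i^2+(q-1)\sigma_i^2.
\]
Then $\|\x_i(k)-\bar x_i(k)\|_q\le\tau_i(k)\le\tau_i$. For $q=2$, some network with these data attains the first inequality for all $i$ and $k$. If the row sums of $A$ are at most $L<1$, then
\[
\tau_i\le\sqrt{\frac{q-1}{1-L^2}}\,\max_j\sigma_j.
\]
\end{thm}
\begin{proof}
Assume the bound at time $k$. Write $\x_i(k+1)-\bar x_i(k+1)=\y+\y'$, where $\y$ is the difference of the drifts and $\y'=g_i(\x_i(k))\ww_i(k)$. Minkowski's inequality gives $\|\y\|_q\le(A\tau(k))_i$. Also $\|\y'\|_q\le\sigma_i$ and $\E[\y'\mid\y]=0$. Now \eqref{smooth} gives the bound at time $k+1$. The last claim follows by induction from $\max_i\tau_i(k+1)^2\le L^2\max_i\tau_i(k)^2+(q-1)\max_j\sigma_j^2$.

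For equality, take $X_i=\R^2$, initial state $0$, drift $\Gamma_i(\|x\|,(\|v_j\|)_j)e_1$, and noise $\pm\sigma_ie_2$ with a fair sign. Assumption \ref{gains} holds by \eqref{lip}. Then $\bar x=0$, and $\|\x_i(k)\|=\tau_i(k)$ by the Pythagorean theorem.
\end{proof}

For comparison, consider identical scalar affine subsystems, so that $L=a+b$, and take $q=1$. With the constants of \cite[Appendix A.1]{S}, one has $\bar\alpha\ge(1-2\lambda)\sigma$ and $\psi=2\sigma/(1-a)$, hence $\mathcal B\ge\sigma/(1-a)$. Then \eqref{old2} forces $\vartheta_0\ge\sigma/(1-L)$.

\section{Compositional bisimilar abstractions with optimal precision}

We now include the abstraction errors. Put $\mu=\max_i\mu_i$ and $m_{ij}=\mu_i+\kappa_i+\varepsilon_j$. For constants $c_i\ge0$, which are zero except in Theorem \ref{alt}, define
\[
\widetilde\Gamma(s)_i=\Gamma_i\big(s_i,(s_j+m_{ij})_{j\in\Nb(i)}\big)+c_i.
\]
Let $\tilde\z$ solve \eqref{rec} with $\widetilde\Gamma$ in place of $\Gamma$, and set
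\begin{equation}\label{star}
r=\lim_{k\to\infty}\widetilde\Gamma^k(0),\qquad\epsilon^*=\max_{i\in I}\,\sup_{k\ge0}\,\|\varepsilon_i+\tilde\z_i(k)\|_q.
\end{equation}
The sequence defining $r$ is nondecreasing, and $r\le s$ whenever $\widetilde\Gamma(s)\le s$.

\subsection{Approximate (alternating) bisimilarity of the stochastic network and the composition}

\begin{thm}\label{main}
Let Assumptions \ref{gains} and \ref{local} and condition \eqref{SG} hold. Then
\[
\epsilon^*\le\max_i(\varepsilon_i+r_i+\vartheta_i)<\infty,
\]
and there is an $(\epsilon^*,\mu)$-bisimulation $\mathcal R$ between $M^c$ and $\hat S$. Every pair $((k,\x),\hat x)\in\mathcal R$ satisfies
\begin{equation}\label{path}
\|\x_i-\hat H_i(\hat x_i)\|\le\varepsilon_i+\tilde\z_i(k)\quad\text{almost surely, for all }i.
\end{equation}
Under the hypotheses of Theorem \ref{centered}, the same relation also has precision $\max_i(\varepsilon_i+r_i+\tau_i)$.
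\end{thm}
\begin{proof}
Choose $L<1$ with $\Gamma(\zeta)\le L\zeta$, and an integer $n_0$ with $m_{ij}\le n_0\zeta_j$ for all $i,j$. For large integers $n$,
$\widetilde\Gamma(n\zeta)\le(n+n_0)L\zeta+c\le n\zeta$, so $r$ is finite. By continuity, $\widetilde\Gamma(r)=r$. Since $\widetilde\Gamma(s+s')\le\widetilde\Gamma(s)+\Gamma(s')$, induction gives $\tilde\z(k)\le r+\z(k)$. Theorem \ref{finite} now gives the first claim.

Let $((k,\x),\hat x)\in\mathcal R$ if there are points $\bar x$ and $\xi$ such that:
\begin{itemize}
\item[(R1)] $\x$ and $\bar x$ are the noisy and noise-free states at time $k$ for a common initial state and input sequence;
\item[(R2)] $(\xi_i,\hat x_i)\in\mathcal R_i$ for all $i$;
\item[(R3)] $\|\x_i-\xi_i\|\le\tilde\z_i(k)$ almost surely and $\|\bar x_i-\xi_i\|\le r_i$, for all $i$.
\end{itemize}
The local relations match initial states in both directions. Taking $\xi=\bar x=x^0$ gives condition (i) of Definition \ref{def}. Properties (R2) and (R3) give \eqref{path}, hence condition (ii) with precision $\epsilon^*$. They also give $\|\bar x_i-\hat H_i(\hat x_i)\|\le r_i+\varepsilon_i$. Together with (R1) and Theorem \ref{centered}, this gives the second precision.

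For condition (iii), suppose that $M^c$ receives the input $u$, and that $\xi'$ and $v_i$ satisfy
\begin{equation}\label{step}
\|\xi_i'-f_i(\xi_i,u_i,v_i)\|\le c_i,\qquad\|v_{ij}-\xi_j\|\le m_{ij}\qquad(i\in I,\ j\in\Nb(i)).
\end{equation}
Then $\|\x_j-v_{ij}\|\le\tilde\z_j(k)+m_{ij}$. By Assumption \ref{gains}, the successor $\x'$ satisfies
\[
\|\x_i'-\xi_i'\|\le\widetilde\Gamma(\tilde\z(k))_i+\om_i(k)=\tilde\z_i(k+1).
\]
Likewise, $\|\bar x_i'-\xi_i'\|\le\widetilde\Gamma(r)_i=r_i$. So (R1) and (R3) persist, and it suffices to obtain \eqref{step} together with $(\xi_i',\hat x_i')\in\mathcal R_i$.

First let $\hat x'\in\hat\Delta(\hat x,\hat u)$, with internal inputs $\hat v_i$. The relation $\mathcal R_i$ supplies $(u_i,v_i)$ within $\mu_i$ of $(\hat u_i,\hat v_i)$ such that $\xi_i'=f_i(\xi_i,u_i,v_i)$ is related to $\hat x_i'$. Moreover,
\[
\|v_{ij}-\xi_j\|\le\|v_{ij}-\hat v_{ij}\|+\|\hat v_{ij}-\hat H_j(\hat x_j)\|+\|\hat H_j(\hat x_j)-\xi_j\|\le m_{ij}.
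\]
Thus \eqref{step} holds, and $\mathcal R^{-1}$ is a simulation.

Conversely, let $u$ be given. Choose $v_i$ as in Assumption \ref{local} and put $\xi_i'=f_i(\xi_i,u_i,v_i)$. Then $\|v_{ij}-\xi_j\|\le\kappa_i-\mu_i+\varepsilon_j\le m_{ij}$, so \eqref{step} holds. The relation $\mathcal R_i$ supplies $(\hat u_i,\hat v_i)$ within $\mu_i$ of $(u_i,v_i)$ and a successor $\hat x_i'$ related to $\xi_i'$. Since $\|\hat v_{ij}-\hat H_j(\hat x_j)\|\le\kappa_i$, we have $\hat x'\in\hat\Delta(\hat x,\hat u)$. Thus $\mathcal R$ is a simulation.
\end{proof}

\begin{rem}
Take the gains of Remark \ref{iss} and $\kappa_i=\mu_i+\varepsilon$, with $\varepsilon>0$. Then \eqref{old1} implies both $\Gamma(\varepsilon\one)<\varepsilon\one$ and $\widetilde\Gamma(\varepsilon\one)\le\varepsilon\one$. So \eqref{SG} holds and $\varepsilon_i+r_i\le2\varepsilon$, which recovers the deterministic part of the precision in \cite{S}. For the gains \eqref{maxgain}, condition \eqref{SG} always holds, whereas \eqref{old1} with $\mu_i>0$ requires $a+3\gamma<1$. The definition in \cite{S} allows different relations for the two directions. The proof above treats the directions separately, so it covers that convention too.
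\end{rem}

In the alternating relation, the abstract external input must be fixed before the abstract internal inputs are known. We pay for this with the constants $c_i$.

\begin{thm}\label{alt}
Under the hypotheses of Theorem \ref{main}, suppose that
\[
\|f_i(x,u,v)-f_i(x,u',v)\|\le c_i\quad\text{whenever }x\in\bar X_i,\ v\in U_i^{int},\ \mathbf d_U(u,u')\le2\mu_i.
\]
Define $\tilde\z$, $r$ and $\epsilon^*$ with these $c_i$. Then the conclusions of Theorem \ref{main} hold with an alternating bisimulation.
\end{thm}
\begin{proof}
Use the same relation. Only condition (iii) needs a new argument. Given $\hat u$, pick any $\hat x'\in\hat\Delta(\hat x,\hat u)$ and construct $u$ as in the previous proof. The system $M^c$ has only one successor under $u$, and that successor is related to $\hat x'$.

Given $u$, choose $\hat u_i$ within $\mu_i$ of $u_i$, which is possible because $\mathcal R_i$ is a simulation. Let $\hat x'\in\hat\Delta(\hat x,\hat u)$ be arbitrary, with internal inputs $\hat v_i$. The relation $\mathcal R_i$ supplies $(u_i',v_i)$ within $\mu_i$ of $(\hat u_i,\hat v_i)$ such that $\xi_i'=f_i(\xi_i,u_i',v_i)$ is related to $\hat x_i'$. As before, $\|v_{ij}-\xi_j\|\le m_{ij}$. Since $\mathbf d_U(u_i,u_i')\le2\mu_i$, \eqref{step} holds for the input $u$.
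\end{proof}

For $\delta$-ISS subsystems one may take $c_i=\gamma_i^{ext}(2\mu_i)$. This term does not appear in \cite{S}. One may take $c_i=0$ when distinct external inputs are more than $2\mu_i$ apart.

\subsection{Optimality of the precision and of the small-gain condition}

\begin{thm}\label{opt}
Fix any graph, gains $\Gamma_i$, and nonnegative numbers $\varepsilon_i$ and $\mu_i\le\kappa_i$. Let $c=0$.
\begin{itemize}
\item[(i)] For any laws of the noise magnitudes with a finite $q$-th moment, there are a network with symmetric noise and (infinite) local abstractions that have these data, satisfy Assumptions \ref{gains} and \ref{local}, and admit no (alternating) bisimulation of precision below $\epsilon^*$. If \eqref{SG} fails and $\E\om_i(0)>0$ for all $i$, they admit none of finite precision.
\item[(ii)] If the gains are homogeneous and $q=1$, the supremum of $\epsilon^*$ over laws with $\E\om_j(0)\le\sigma_j$ is
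\[
\max_i\Big(\varepsilon_i+r_i+\sum_{t\ge0}\sum_jG_{ij}(t)\sigma_j\Big).
\]
\item[(iii)] Let the gains be homogeneous and $\epsilon<\max_i\big(\sum_{t,j}(G_{ij}(t)\sigma_j)^q\big)^{1/q}$. There is a network with these gains and bounded symmetric noise, with $\|\om_j(0)\|_q=\sigma_j$, that no transition system with point outputs simulates with precision $\epsilon$.
\end{itemize}
\end{thm}
\begin{proof}
(i) Let $X_i=\bar X_i=\R^2$ with the max norm and $X_i^0=\{0\}$. Use one external input and unrestricted internal inputs. Put
\[
f_i(x,v)=\Gamma_i\big(\|x\|,(\|v_j+m_{ij}\one\|)_{j\in\Nb(i)}\big)\one,\qquad g_i=(1,-1)^{\mathsf T},\qquad\ww_i(k)=\pm\om_i(k),
\]
with independent fair signs. Assumption \ref{gains} holds by \eqref{lip}. Each $\x_i(k)$ has the form $\alpha\one+(w,-w)$ with $\alpha\ge0$. For such a vector and $t\ge0$,
\[
\|\alpha\one+(w,-w)+t\one\|=\alpha+|w|+t.
\]
Induction gives $\|\x_i(k)+t\one\|=\tilde\z_i(k)+t$ for all $t\ge0$.

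Let $\hat S_i$ have the same states and initial state as $S_i$, output $\hat x-\varepsilon_i\one$, and successor $f_i(\hat x,(\hat v_j-\mu_i\one)_j)$. The identity is an $(\varepsilon_i,\mu_i)$-bisimulation, and Assumption \ref{local} holds. At $\hat x=0$, the composition allows $\hat v_{ij}=-(\varepsilon_j+\kappa_i)\one$, which gives the successor $0$. So $\hat S$ has a run that stays at $0$. Any (alternating) bisimulation must match it with the only run of $M^c$. At time $k$ their distance is
\[
\max_i\|\x_i(k)+\varepsilon_i\one\|_q=\max_i\|\varepsilon_i+\tilde\z_i(k)\|_q,
\]
whose supremum is $\epsilon^*$. The last sentence of (i) follows from $\tilde\z\ge\z$ and Theorem \ref{finite}.

(ii) The upper bound follows from $\tilde\z(k)\le\widetilde\Gamma^k(0)+\z(k)$ and Theorem \ref{impulse}. For the lower bound, use the laws \eqref{rare}. If all Bernoulli variables before time $k$ vanish, then $\tilde\z(k)=\widetilde\Gamma^k(0)$. On the events where exactly one is nonzero, use $\tilde\z\ge\z$. This gives
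\[
\E\tilde\z_i(k)\ge(1-p)^{Nk}\Big(\widetilde\Gamma^k(0)_i+\sum_{t<k}\sum_jG_{ij}(t)\sigma_j\Big).
\]
Let $p\to0$ and then $k\to\infty$.

(iii) Use the network of (i) with all $m_{ij}$ replaced by $0$ and with the laws \eqref{rare}. Then $\|\x_i(k)\|=\z_i(k)$, which vanishes outside an event of probability at most $Nkp$. Choose $i$ and $k$ with $\sum_{t<k}\sum_j(G_{ij}(t)\sigma_j)^q>\epsilon^q$. By \eqref{rarebound} and Lemma \ref{point}, $\inf_y\|\x_i(k)-y\|_q>\epsilon$ for small $p$. A simulating system would need an output within $\epsilon$ of the reachable state $(k,\x(k))$.
\end{proof}

\section{Case study: The ten-room building}

Consider the ten-room thermal model of \cite[Section 5.1]{S}, with the parameter values with which it is introduced there. The constants reported for it are $\beta_i(s,1)=0.947s$, $\gamma_i^{int}(s)=0.976s$ and $\mathcal B=0.498$. With these constants \eqref{old1} fails for every $\varepsilon>0$, and \eqref{old2} requires $\vartheta_0\ge20.75\,^\circ$C.

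The states are scalar, and we take $X_i=\R$ and omit loops. The gains are additive. Each adjacent room has weight $A_{ij}=0.05$. The diagonal entry is $0.795$ for the heated rooms $2$ and $5$, $0.8967$ for rooms $3$ and $4$, and $0.9467$ for the others. All row sums are at most $L=0.9967$, so \eqref{SG} holds with $\zeta=\one$. The noise term has mean $0.002$ and standard deviation at most $0.03$. We move the mean into the drift, which leaves the gains unchanged. Theorem \ref{centered} with $q=2$ gives
\[
\tau_i\le0.03/\sqrt{1-0.9967^2}<0.37.
\]

The drifts are nondecreasing in all temperatures. Checking the two endpoints shows that $\bar X_i=[12,50]$ is invariant when the neighbors lie in $[12,50]$. We use the usual grid abstraction \cite{GPT}: take a grid of step $\nu$ on this interval, let the internal inputs range over the grids of the neighbors, and round the drift to the nearest grid point. The relation $|\xi_i-\hat x_i|\le\varepsilon_i$ with $\varepsilon_i=\nu/(2(1-A_{ii}))$ satisfies Assumption \ref{local} with $\mu_i=\kappa_i=0$, and we may take $c_i=0$. Adding the equations
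\[
\varepsilon_i=A_{ii}\varepsilon_i+\frac\nu2,\qquad r_i=A_{ii}r_i+\sum_{j\ne i}A_{ij}(r_j+\varepsilon_j)
\]
shows that $y_i=\varepsilon_i+r_i$ solves $y=Ay+(\nu/2)\one$. Hence $y_i\le\nu/(2(1-L))<152\nu$.

By Theorems \ref{main} and \ref{alt}, the building is bisimilar and alternatingly bisimilar to the composition of these finite models, with root-mean-square precision $0.37+152\nu$ in every room. For $\nu=10^{-3}$ this is below $0.53\,^\circ$C. External inputs are matched exactly, so the constraint that only one heater runs at a time is preserved.

\section{Conclusion}

For networks with subadditive incremental gains and bounded diffusion, \eqref{star} is the best precision that approximate composition of noise-free abstractions can guarantee. When all subsystems are noisy, it is finite exactly under \eqref{SG}. With max-type gains the noise term depends on the growth of the graph, while additive gains with row sums bounded below one give bounds independent of the graph. Some questions remain open. For $q>1$ and non-additive gains we only bound the supremum over noise laws, Theorems \ref{degree} and \ref{volume} leave logarithmic gaps, and we do not treat the critical case $\gamma^qd=1$.

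\begin{thebibliography}{99}
\bibitem{S} S. Saharsh, S. Belamfedel Alaoui, A. Swikir, P. Jagtap, and A. Saoud. Compositional approximately bisimilar abstractions of stochastic interconnected systems. arXiv:2610.34895, 2026.
\bibitem{AHS} E. A\"id\'ekon, Y. Hu, and Z. Shi. Boundedness of discounted tree sums. arXiv:2409.01048.
\bibitem{Ath} K. B. Athreya. Discounted branching random walks. \emph{Adv. Appl. Probab.}, 17, 1985.
\bibitem{BSV} J. Baslingker, D. Spivak, and B. Vir\'ag. Sharp integral condition for linear growth of greedy lattice animals. arXiv:2611.24341, 2026.
\bibitem{IFAC} S. Belamfedel Alaoui, Saharsh, P. Jagtap, and A. Saoud. Compositional approximately bisimilar abstractions of interconnected systems. \emph{IFAC-PapersOnLine}, 56(2):10210--10215, 2023.
\bibitem{CGGK} J. T. Cox, A. Gandolfi, P. S. Griffin, and H. Kesten. Greedy lattice animals I: Upper bounds. \emph{Ann. Appl. Probab.}, 3, 1993.
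\bibitem{DRW} S. Dashkovskiy, B. S. R\"uffer, and F. R. Wirth. An ISS small gain theorem for general networks. \emph{Math. Control Signals Systems}, 19, 2007.
\bibitem{GP} A. Girard and G. J. Pappas. Approximation metrics for discrete and continuous systems. \emph{IEEE Trans. Automat. Control}, 52, 2007.
\bibitem{GPT} A. Girard, G. Pola, and P. Tabuada. Approximately bisimilar symbolic models for incrementally stable switched systems. \emph{IEEE Trans. Automat. Control}, 55, 2010.
\bibitem{HM} B. Hambly and J. B. Martin. Heavy tails in last-passage percolation. \emph{Probab. Theory Related Fields}, 137, 2007.
\bibitem{HNTW} D. Huang, J. Niles-Weed, J. A. Tropp, and R. Ward. Matrix concentration for products. arXiv:2003.05437.
\bibitem{LSZ} A. Lavaei, S. Soudjani, and M. Zamani. Compositional (in)finite abstractions for large-scale interconnected stochastic systems. \emph{IEEE Trans. Automat. Control}, 65, 2020.
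\bibitem{LJC} Z. Liu, S. Jafarpour, and Y. Chen. Probabilistic reachability of discrete-time nonlinear stochastic systems. arXiv:2409.09334.
\bibitem{Mal} K. Mallik, S. Soudjani, A.-K. Schmuck, and R. Majumdar. Compositional construction of finite state abstractions for stochastic control systems. arXiv:1709.09546.
\bibitem{Mar} J. B. Martin. Linear growth for greedy lattice animals. \emph{Stochastic Process. Appl.}, 98, 2002.
\bibitem{PPD} G. Pola, P. Pepe, and M. D. Di Benedetto. Symbolic models for networks of control systems. \emph{IEEE Trans. Automat. Control}, 61, 2016.
\bibitem{RX} \'E. Ricard and Q. Xu. A noncommutative martingale convexity inequality. \emph{Ann. Probab.}, 44, 2016.
\bibitem{Ros} H. P. Rosenthal. On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. \emph{Israel J. Math.}, 8, 1970.
\bibitem{SJZG} A. Saoud, P. Jagtap, M. Zamani, and A. Girard. Compositional abstraction-based synthesis for interconnected systems: An approximate composition approach. \emph{IEEE Trans. Control Netw. Syst.}, 8, 2021.
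\bibitem{SZ} A. Swikir and M. Zamani. Compositional synthesis of finite abstractions for networks of systems: A small-gain approach. \emph{Automatica}, 107:551--561, 2019.
\bibitem{Tab} P. Tabuada. \emph{Verification and Control of Hybrid Systems}. Springer, 2009.
\bibitem{XRM} S. Xie, G. Russo, and R. H. Middleton. Scalability in nonlinear network systems affected by delays and disturbances. arXiv:2006.07422.
\bibitem{Z14} M. Zamani, P. Mohajerin Esfahani, R. Majumdar, A. Abate, and J. Lygeros. Symbolic control of stochastic systems via approximately bisimilar finite abstractions. \emph{IEEE Trans. Automat. Control}, 59, 2014.
\bibitem{ZTA} M. Zamani, I. Tkachev, and A. Abate. Towards scalable synthesis of stochastic control systems. \emph{Discrete Event Dyn. Syst.}, 27, 2017.
\end{thebibliography}

\appendix
\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{A.\arabic{subsection}}

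We use the notation of Theorem \ref{volume}. By homogeneity we may take $\sigma=1$. Note that $1/4\le L^T\le e^{-1/2}$. Let $\mathcal D=\{1,2,4,\dots,T\}$, and let $B(i,n)$ be the ball of radius $n$ about $i$, which has $V_i(n)$ vertices.

\subsection{Heaviest chains in a time window}

A \emph{site} is a pair $(t,j)$ of a time and a vertex. A \emph{chain} is a sequence of sites with strictly increasing times in which consecutive sites $(t,j),(t',j')$ satisfy $\dist(j,j')\le t'-t$.

\begin{lem}\label{chain}
Let $\Lambda$ be a set of at most $W$ sites whose times lie among $T$ consecutive integers. Give the sites independent weights $\eta\ge0$ with $\E\eta^q\le1$. The largest total weight $Q$ of a chain in $\Lambda$ satisfies
\[
\|Q\|_q\le C_q\Big(W^{1/q}+T\sum_{n\in\mathcal D}n^{1/q-1}V(n)^{1/q}\Big).
\]
\end{lem}
\begin{proof}
First mark the sites independently, each with probability at most $p$, where $p>0$ may exceed $1$. Let $J$ be the largest number of sites in a chain of marked sites. Put
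\[
\lambda=\frac1T+\sum_{n\in\mathcal D}\frac2n\ln_+\big(pnV(n)\big).
\]
For an integer $1\le\ell\le T$, choose $n\in\mathcal D$ with $\ell\le n<2\ell$. Then
\[
p\ell V(\ell)\le pnV(n)\le e^{\lambda n/2}\le e^{\lambda\ell}.
\]
Apply this to $\ell'=\max\{\ell,\lceil1/\lambda\rceil\}\le T$. Since $1/\ell'\le\lambda$ and $\lambda\ell'\le1+\lambda\ell$, we get
\[
pV(\ell)\le pV(\ell')\le e\lambda e^{\lambda\ell}\qquad(1\le\ell\le T).
\]

A chain of $m+1$ sites has time gaps $\ell_1,\dots,\ell_m\ge1$ with sum at most $T$. There are at most $T^m/m!$ such sequences. For each of them there are at most $W\prod_\nu V(\ell_\nu)$ chains. The union bound and the inequality $(e^2\lambda T)^m/m!\le\exp(e^2\lambda T)$ give, for every integer $m\ge0$,
\[
\PP(J\ge m+1)\le pWe^{\lambda T}\frac{(e\lambda T)^m}{m!}\le\exp\big(\ln_+(pW)+9\lambda T-m\big).
\]
Consequently,
\begin{equation}\label{bern}
\|J\|_q\le C_q+\ln_+(pW)+18T\sum_{n\in\mathcal D}\frac1n\ln_+\big(pnV(n)\big).
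\end{equation}

Now let $h=W^{1/q}$, and split each weight as
\[
\eta\le\int_0^h1_{\{\eta>s\}}\,ds+\eta1_{\{\eta>h\}}.
\]
Since $\PP(\eta>s)\le s^{-q}$, we can apply \eqref{bern} with $p=s^{-q}$ to each level $s$. We have $\int_0^\infty\ln_+(ys^{-q})\,ds=qy^{1/q}$ for $y>0$. By Minkowski's integral inequality, the first part therefore contributes at most
\[
C_qh+qh+18qT\sum_{n\in\mathcal D}n^{1/q-1}V(n)^{1/q}
\]
to $\|Q\|_q$.

We bound the second part by its sum over all of $\Lambda$. Rosenthal's inequality \cite{Ros} states that independent nonnegative variables $Y$ satisfy
\[
\Big\|\sum Y\Big\|_q\le C_q\max\Big\{\sum\E Y,\ \Big(\sum\E Y^q\Big)^{1/q}\Big\}.
\]
For $Y=\eta1_{\{\eta>h\}}$ we have $\sum\E Y\le Wh^{1-q}=h$ and $\sum\E Y^q\le W=h^q$. So this part contributes at most $C_qh$.
\end{proof}

\subsection{Proof of Theorem \ref{volume}}

Fix $k$. Put $\eta(t,j)=\om_j(k-1-t)$ for $t<k$, and $\eta(t,j)=0$ otherwise. Iterating \eqref{rec} gives
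\begin{equation}\label{walk}
\z_i(k)=\max\sum_{t<k}L^t\eta(t,j_t),
\end{equation}
where the maximum is over walks $i=j_0,j_1,\dots,j_{k-1}$.

\emph{Upper bound.} For $l\ge1$, the part of a walk with $(l-1)T\le t<lT$ is a chain whose vertices lie in $B(i,lT)$. Apply Lemma \ref{chain} with $W=TV(lT)$ to get
\[
\|\z_i(k)\|_q\le C_q\sum_{l\ge1}L^{(l-1)T}\Big(\big(TV(lT)\big)^{1/q}+T\sum_{n\in\mathcal D}n^{1/q-1}V(n)^{1/q}\Big).
\]
Since $L^T\ge1/4$, we have $L^{(l-1)T}(TV(lT))^{1/q}\le4\Psi(lT)$, and $Tn^{1/q-1}V(n)^{1/q}\le4\Psi(n)$ for $n\in\mathcal D$. Also $\sum_lL^{(l-1)T}\le(1-e^{-1/2})^{-1}$. This proves the upper bound.

\emph{Lower bound.} Fix $n\in\mathcal S$ and a vertex $i$ with $V_i(n)=V(n)$. Put $n'=\min\{n,T\}$ and use the laws \eqref{rare} with $p=1/(n'V(n))$. Consider the windows
\[
\{3nl+n,\dots,3nl+n+n'-1\}\times B(i,n),\qquad l=0,1,\dots
\]
Each window that ends before time $k$ has $1/p$ sites, so it contains a nonzero weight with probability at least $1-1/e$. A walk that is at $i$ at time $3nl$ can reach any vertex of $B(i,n)$ in $n$ steps, wait there for $n$ steps, and return to $i$ by time $3n(l+1)$. Thus one walk collects a nonzero weight from every window that has one. Taking expectations in \eqref{walk} and letting $k\to\infty$ gives
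\[
\vartheta_i^*\ge\Big(1-\frac1e\Big)\big(n'V(n)\big)^{1/q}\frac{L^{n+n'}}{1-L^{3n}}.
\]
Here $L^{n'}\ge1/4$ and $1-L^{3n}\le\min\{1,3n/T\}\le3n'/T$. The right-hand side is therefore at least $(1-1/e)\Psi(n)/12\ge\Psi(n)/20$.

\emph{Ratio of the bounds.} Since $1\le V(n)\le N$, we have $\Psi(lT)\le Ne^{-(l-1)/2}\Psi(T)$. The scales $lT$ with $l>1+2\ln N$ contribute $O(\Psi(T))$ in total, and there are $O(\ln(2NT))$ other scales. \qed

\end{document}
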